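# Contraction of DAE systems with moving constraints: an exact condition and rigidity theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a nonlinear differential-algebraic equation (DAE) system is contracting for every smooth motion of its constraints. The systems are smooth, forward complete, quasilinear and strangeness-free, with $n$ degrees of freedom and a parameter in an open convex set. Contraction for all signals holds if and only if the DAE is globally equivalent, with uniform distance bounds, to an auxiliary ordinary differential equation (ODE) whose drift contracts a metric and whose parameter velocity acts by isometries of that metric. The metric need not be Riemannian, yet these isometries generate a Lie algebra of dimension at most $n(n+1)/2$, and the bound is sharp. Under a rank condition, contraction for periodic signals alone imposes the same bound on the curvature algebra of the constraints, on an open set and, for analytic data, globally. If the system is contracting for all signals, has bounded responses to signals confined to compact sets, and satisfies a closedness condition, then the velocity enters through linear skew-symmetric terms in global coordinates. The closedness condition is automatic for $n\le3$ and cannot be dropped for $n=4$. Finally, for generic constraints with at least two parameters, no amount of damping gives contraction for all small periodic signals.

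## I. Introduction

DAE systems model circuits, mechanisms and networks whose states obey constraints [4]. These constraints often move: a source changes its voltage, a support is shaken, or an output has to follow a reference. The motion is seldom known in advance, so one wants guarantees that hold for all motions.

Contraction analysis [3] gives such guarantees for ODE systems. If all frozen systems contract one metric, then the system is contracting for every signal, however fast. For semi-explicit index-1 DAE systems, contraction is studied in [2] by means of extended Jacobians. Yin, Jayawardhana and Trenn [1] treat the time-varying case. They embed the variational DAE in an auxiliary ODE and propose a sufficient matrix measure test. The spectra of related stabilized ODE completions are examined in [5].

Outside the semi-explicit index-1 class, the velocity of the constraint acts on the dynamic state. Removing it by a change of coordinates requires commutativity or involutivity conditions [6], [7]. For switched linear DAE systems, the corresponding role of the consistency projectors is analyzed in [8]. For ODE systems with inputs, it is common to assume that the input fields are Killing fields of a Riemannian metric [9]. In geometry, transport by Riemannian isometries is known to yield a Lie structure group [10]. In the nonlinear works, the geometric structure is a hypothesis or a condition for a change of coordinates. We are not aware of a result that derives it from contraction.

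This paper provides such results for smooth, forward complete, quasilinear strangeness-free systems. The first main result, Theorem 3.5, is a necessary and sufficient condition for contraction under all signals. The Lie algebra through which the velocity acts is in general infinite-dimensional, but contraction forces it to be no larger than the algebra of Euclidean motions. The second result, Theorem 3.7, obtains a local version from periodic signals alone, under a rank condition. The third, Theorem 3.8, gives a global normal form under boundedness and closedness assumptions. The main difficulty is that contraction provides only Lipschitz bounds. We overcome it with two theorems on topological transformation groups.

Section II formulates the problem, and Section III proves the main results. Section IV contains examples and applications, and Section V concludes.

## II. Preliminaries and problem formulation

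Let $\Theta\subseteq\mathbb R^p$ be open and convex with $0\in\Theta$. A *signal* is a $C^\infty$ map $\theta:[0,\infty)\to\Theta$. We study

$$
E(\theta,x)\dot x=f(\theta,x),\qquad 0=g(\theta,x), \tag{1}
$$

where $x\in\mathbb R^{n+m}$ and $n,m\ge1$. The maps $E,f,g$ are $C^\infty$, with values in $\mathbb R^{n\times(n+m)}$, $\mathbb R^n$ and $\mathbb R^m$. Put $\mathcal M_\theta=\{x:g(\theta,x)=0\}$ and $\mathcal M=\{(\theta,x):x\in\mathcal M_\theta\}$. We assume throughout that:

- every $\mathcal M_\theta$ is nonempty;
- the matrix $\Lambda=\begin{bmatrix}E\\ \partial g/\partial x\end{bmatrix}$ is invertible on $\mathcal M$, that is, (1) is strangeness-free [4];
- for every signal, all solutions exist for all future times.

Each $\mathcal M_\theta$ is then a closed $n$-dimensional submanifold of $\mathbb R^{n+m}$. The smooth systems in [1] have $E=[I\ \ 0]$ and $\theta(t)=t$. The class also contains the index-2 systems $\dot x=a(\theta,x)+B(\theta,x)z$, $0=g(\theta,x)$ with $(\partial g/\partial x)B$ invertible. For these, take $E$ with $\ker E=\operatorname{im}B$ and $f=Ea$. Contraction then refers to $x$ only.

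**Definition 2.1.** System (1) is *contracting* for a signal if there are $c,\alpha>0$ such that, for all $t\ge t_0\ge0$, any two solutions on $[t_0,\infty)$ satisfy

$$
\|x_1(t)-x_2(t)\|\le ce^{-\alpha(t-t_0)}\|x_1(t_0)-x_2(t_0)\| \tag{2}
$$

in the Euclidean norm. It is *absolutely contracting* if it is contracting for every signal. The constants may depend on the signal.

We work with distances because variational stability does not imply (2). For $\dot w=1-w$, $0=z-w^4$, the variational system is uniformly exponentially stable, but the initial values $w=\pm R$ violate (2) as $R\to\infty$. Thus the equivalence in [1, Prop. 3.1] needs an additional hypothesis, and we do not use it.

Differentiating the constraint gives

$$
\dot x=F(\theta,x)+\sum_{i=1}^pG_i(\theta,x)\dot\theta_i,\qquad
F=\Lambda^{-1}\begin{bmatrix}f\\0\end{bmatrix},\quad
G_i=-\Lambda^{-1}\begin{bmatrix}0\\ \partial g/\partial\theta_i\end{bmatrix}. \tag{3}
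$$

The *frozen flow* $\Phi_\theta^t$, $t\ge0$, is the flow of $F(\theta,\cdot)$ on $\mathcal M_\theta$. For a piecewise smooth path $\sigma:[0,1]\to\Theta$, the *transport* $T_\sigma$ is the time-one map of $x'=\sum_iG_i(\sigma,x)\sigma_i'$. It maps an open subset of $\mathcal M_{\sigma(0)}$ into $\mathcal M_{\sigma(1)}$, and the reversed path gives its inverse. It does not depend on the parametrization, so we may take $\sigma$ smooth and constant near its endpoints.

A *word* $W$ is a finite composition of transports and frozen flows, and $|W|$ is the total duration of its frozen flows. For the signal $\sigma(t/\varepsilon)$, equation (3) becomes $x'=\sum_iG_i\sigma_i'+\varepsilon F$ in the time $t/\varepsilon$. Smooth dependence on $\varepsilon$ gives the following fact.

**(W)** Near any point where it is defined, a word $W$ is a $C^1$ limit of solution maps of (1), over time intervals whose lengths tend to $|W|$.

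The fields $L_i=\partial_{\theta_i}+G_i\cdot\partial_x$ are tangent to $\mathcal M$. Their iterated Lie brackets of length at least two have no $\theta$-component. The restrictions of these brackets to $\mathcal M_0$ span a Lie algebra $\mathfrak c$, the *curvature algebra*. It is computed from $E$ and $g$ by differentiation and does not involve $f$.

As a simple example, take $\dot\xi-\theta_1\xi\dot y=-k\xi$, $0=y-\theta_2$. Every frozen system contracts at rate $k$. For $\theta=a(\cos\omega t,\sin\omega t)$, however, $\xi$ has growth exponent $a^2\omega/2-k$. The cause is the curvature field $[L_1,L_2]=\xi\partial_\xi$. Our objective is to find what contraction requires of the constraints.

**Definition 2.2.** A Lie algebra of smooth vector fields on a connected $n$-manifold is *rigid* if the following holds at every point $q$. On the fields that vanish at $q$, the map $X\mapsto DX(q)$ is injective, and its values are skew-symmetric for one inner product on the tangent space at $q$.

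A rigid algebra has dimension at most $n+n(n-1)/2=n(n+1)/2$.

We write $\psi_X^t$ for the flow of $X$. By the *product formula* we mean the convergence of consistent one-step methods: if $h_s$ is a smooth family of maps with $h_0=\mathrm{id}$ and $\partial_sh_s|_{s=0}=X$, then $(h_{t/k})^k\to\psi_X^t$ on the domain of $\psi_X^t$. The analogous statement holds for time-dependent fields. We also need two results on group actions.

**(F1)** [11], [12]. A compact group that acts continuously and effectively by Lipschitz homeomorphisms on a connected Riemannian manifold is a Lie group.

**(F2)** [13, Chs. V and XIII]. Let a torus $\mathbb T$ act continuously on a connected $n$-manifold $V$ and fix a point $q$. For a subtorus $S$, the component $V^S$ of its fixed set through $q$ is a cohomology manifold. Its dimension $n(S)$ equals $n$ only if $V^S=V$. For every subtorus $C$, Borel's formula for the action on $V^C$ states that

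$$
n(C)-n(\mathbb T)=\sum_{S\supseteq C,\ \operatorname{codim}S=1}\big(n(S)-n(\mathbb T)\big). \tag{4}
$$

## III. Main results

We first prove that a uniform bound on first derivatives makes a Lie algebra rigid. We then characterize absolute contraction, treat periodic signals, and derive the normal form.

### A. Flows with bounded derivatives

**Lemma 3.1.** *Let $X$ be a complete smooth vector field on a connected Riemannian $n$-manifold $V$, with $\|D\psi_X^t(x)\|\le c$ for all $t\in\mathbb R$ and $x\in V$. Let $X(q)=0$ and $\Omega=DX(q)$. If $\Omega=0$, then $X=0$. If $e^\Omega=I$, then $\psi_X^\tau=\mathrm{id}$ for some $\tau>0$.*

**Proof.** The flow preserves the metric $\sup_t\operatorname{dist}(\psi_X^tx,\psi_X^ty)$, which is equivalent to the Riemannian distance. The isometries of a connected locally compact metric space that fix a point form a compact group [14, Ch. I, Thm. 4.7]. The closure $\mathbb T$ of the flow is therefore compact, connected and abelian, and it consists of $c$-Lipschitz maps. By (F1), it is a torus. If it is trivial, then $X=0$, so assume that it is not.

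Let $\mathcal S$ be the set of subtori $S$ of codimension one with $n(S)>n(\mathbb T)$. This set is finite, by (4) for the trivial subtorus. Let $C$ be the identity component of the intersection of its members, with $C=\mathbb T$ if $\mathcal S$ is empty. The right side of (4) is the same for $C$ as for the trivial subtorus. Hence $n(C)=n$, so $C$ fixes $V$ and is trivial. Thus $\mathcal S$ is nonempty and its members intersect in a finite group.

Fix $S\in\mathcal S$. Since $\mathbb T/S$ is a circle, $\psi_X^\tau\in S$ for some $\tau=\tau_S>0$. Since $n(S)>n(\mathbb T)$, there are points $x_k\to q$ that are fixed by $S$ but not by $\mathbb T$. They satisfy $X(x_k)\ne0$ and, in a chart at $q$,

$$
0=\psi_X^\tau(x_k)-x_k=\int_0^\tau D\psi_X^t(x_k)X(x_k)\,dt .
$$

Divide by $\|X(x_k)\|$ and pass to a convergent subsequence. The limit shows that $\int_0^\tau e^{t\Omega}dt$ is singular. Hence $\Omega$ has an eigenvalue $\lambda\ne0$ with $e^{\tau\lambda}=1$. This limiting argument is familiar from Hopf bifurcation theory [15].

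In particular $\Omega\ne0$, which proves the first claim. If $e^\Omega=I$, then every $\tau_S$ is rational. For a common multiple $\tau$ of these numbers, $\psi_X^\tau$ lies in the finite group $\bigcap_{S\in\mathcal S}S$. The second claim follows. $\square$

**Proposition 3.2.** *Let $\mathfrak a$ be a Lie algebra of smooth vector fields on a connected Riemannian manifold $U$. Suppose that all finite compositions of their local flows have derivatives of norm at most $c$, wherever they are defined. Then $\mathfrak a$ is rigid.*

**Proof.** Fix $q\in U$. The matrices $e^{tDX(q)}$, with $X\in\mathfrak a$ and $X(q)=0$, generate a bounded group. Such a group preserves an inner product, which gives skew-symmetry.

Now let $X(q)=0$ and $DX(q)=0$. Choose $r>0$ such that the closed ball of radius $cr$ about $q$ is compact. The flow takes a curve from $q$ of length less than $r$ to curves from $q$ of length less than $cr$. It therefore exists for all times on the open ball $B_r$ about $q$. The set $V=\bigcup_t\psi_X^t(B_r)$ is open, connected and invariant, so $X=0$ on $V$ by Lemma 3.1. Thus the closed set on which both $X$ and $DX$ vanish is also open, and it equals $U$. $\square$

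### B. A necessary and sufficient condition

The next lemma uses the supremum construction of converse Lyapunov theory; compare [8], [16].

**Lemma 3.3.** *Let (1) be absolutely contracting. Then (2) holds with constants $c,\alpha$ that do not depend on the signal, and every transport is defined on its whole initial manifold. For any such constants, there are metrics $d_\theta$ on $\mathcal M_\theta$ for which all transports are isometries and*

$$
\|x-y\|\le d_\theta(x,y)\le c\|x-y\|,\qquad
d_\theta(\Phi_\theta^tx,\Phi_\theta^ty)\le e^{-\alpha t}d_\theta(x,y). \tag{5}
$$

**Proof.** Suppose that there are no common constants. Then, for each $k$, some signal violates (2) with $(c,\alpha)=(k,1/k)$ on a compact interval. Shift these pieces to disjoint intervals tending to infinity and join them smoothly. The system is not contracting for the resulting signal, a contradiction.

By (W), every word now satisfies, on its domain,

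$$
\|Wx-Wy\|\le ce^{-\alpha|W|}\|x-y\|. \tag{6}
$$

Suppose that a solution $x_1$ of the transport equation along $\sigma$ cannot be continued to $s^*\le1$. Since $\mathcal M_{\sigma(s^*)}$ is nonempty, another solution $x_2$ exists on some interval $[s_0,s^*]$ with $s_0<s^*$. By (6), $x_1$ is bounded on $[s_0,s^*)$. Hence $(\sigma,x_1)$ stays in a compact subset of $\mathcal M$ and can be continued, a contradiction.

Finally, put

$$
d_\theta(x,y)=\sup_We^{\alpha|W|}\|Wx-Wy\|,
$$

where $W$ ranges over all words starting on $\mathcal M_\theta$, including the identity. This is a metric. It satisfies (5), by (6) and because words can be composed. Transports do not increase it, and neither do their inverses. $\square$

Write $M=\mathcal M_0$ and $d=d_0$. The frozen flow contracts the complete metric space $(M,d)$, so it has a globally attracting equilibrium. In particular, $M$ is connected.

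**Lemma 3.4.** *Let $\mathcal G$ be a subgroup of the isometry group of $(M,d)$ that is closed under pointwise convergence. The complete smooth fields with flows in $\mathcal G$ form a rigid Lie algebra $\mathfrak k(\mathcal G)$. It contains $\partial_sh_s|_{s=0}$ for every smooth family $h_s\in\mathcal G$ with $h_0=\mathrm{id}$.*

**Proof.** Let $Y$ be a smooth field such that each $\psi_Y^t$ is, on its domain, a pointwise limit of elements of $\mathcal G$. Its local flow preserves $d$. If one trajectory exists on $[-\delta,\delta]$, then all others stay bounded on that interval, and so they exist on it too. Thus $Y$ is complete and $Y\in\mathfrak k(\mathcal G)$.

By the product formula, this applies to $Y=\partial_sh_s|_{s=0}$. Taking $h_s=\psi_X^{as}\psi_Y^{bs}$ shows that $\mathfrak k(\mathcal G)$ is a vector space. It also applies to the bracket $[X,Y]$ of two elements, which is the locally $C^1$ limit of the fields $((\psi_X^s)^*Y-Y)/s\in\mathfrak k(\mathcal G)$.

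By (5), smooth isometries of $d$ have derivatives of norm at most $c$ in the Riemannian metric induced on $M$. Proposition 3.2 gives rigidity. $\square$

**Theorem 3.5.** *System (1) is absolutely contracting if and only if there are a metric $d$ on $M$, constants $c,\alpha>0$, and a smooth family of diffeomorphisms $R_\theta:M\to\mathcal M_\theta$ with the following properties.*

1. *For all $\theta,\xi,\eta$, we have $\|R_\theta\xi-R_\theta\eta\|\le d(\xi,\eta)\le c\|R_\theta\xi-R_\theta\eta\|$.*
2. *The substitution $x=R_\theta\xi$ turns (1) into a smooth auxiliary ODE*

$$
\dot\xi=\tilde F(\theta,\xi)+\sum_{j=1}^r\Big(\sum_{i=1}^pa_{ij}(\theta)\dot\theta_i\Big)X_j(\xi). \tag{7}
$$

3. *The time-$t$ flow of each $\tilde F(\theta,\cdot)$ multiplies $d$ by at most $e^{-\alpha t}$ for $t\ge0$. The fields $X_j$ are complete and their flows preserve $d$.*
4. *The fields $X_1,\dots,X_r$ are a basis of a rigid Lie algebra $\mathfrak h\supseteq\mathfrak c$. In particular, $r\le n(n+1)/2$.*

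*Properties 1–3 alone imply (2), with the same $c$ and $\alpha$, for all signals.*

**Proof.** *Sufficiency.* Let $u_j(t)$ be the coefficient of $X_j$ in (7). On $[t,t+\Delta]$, apply the flow of $\tilde F(\theta(t),\cdot)$ for time $\Delta$, followed by the flows of the $X_j$ for times $u_j(t)\Delta$. This consistent step multiplies $d$ by at most $e^{-\alpha\Delta}$. The product formula and property 1 give (2).

*Necessity.* Take $d,c,\alpha$ from Lemma 3.3, and let $R_\theta$ be the transport along the segment from $0$ to $\theta$. It is an isometry from $d$ to $d_\theta$. Hence (5) gives property 1 and the first part of property 3.

In the coordinates $(\theta,\xi)$, write $L_i=\partial_{\theta_i}+N_i(\theta,\xi)$ with $N_i$ tangent to $M$. Let $h_s$ be the transport around the triangle $0,\theta,\theta+se_i,0$. It is an isometry of $d$, with $h_0=\mathrm{id}$ and

$$
\partial_sh_s|_{s=0}=N_i(\theta,\cdot). \tag{8}
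$$

By Lemma 3.4, the fields $N_i(\theta,\cdot)$ generate a rigid Lie algebra $\mathfrak h$ of complete fields with isometric flows. Expanding them in a basis $X_1,\dots,X_r$ gives (7). The coefficients $a_{ij}$ are smooth, because finitely many point evaluations determine an element of $\mathfrak h$.

Every iterated bracket of the $L_i$ of length at least two now has the form $\sum_jb_j(\theta)X_j$. Since $R_0=\mathrm{id}$, it follows that $\mathfrak c\subseteq\mathfrak h$. $\square$

Theorem 3.5 yields a test that requires no search for a metric. If $\mathfrak c$ is not rigid, then no choice of $f$ makes (1) absolutely contracting.

### C. Periodic signals

Absolute contraction involves signals with unbounded derivatives. We now assume contraction only for periodic signals, with constants that may depend on the signal.

Let $\mathcal P$ be the manifold of triples $(\theta,x,Q)$, where $(\theta,x)\in\mathcal M$ and $Q$ is a basis of the tangent space of $\mathcal M_\theta$ at $x$. The local flows of $F,L_1,\dots,L_p$ act on $\mathcal P$ through their derivatives. This defines lifted fields $\hat F,\hat L_1,\dots,\hat L_p$, which describe (1) together with its variational system. Lifting preserves Lie brackets.

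**Lemma 3.6.** *The following statements hold without any contraction assumption.*

*(a) Let $\psi$ be a composition of local flows of fields in $\mathfrak c$, defined at $x\in M$. Then some loop $\sigma$ at $0$ satisfies $T_\sigma x=\psi(x)$ and $DT_\sigma(x)=D\psi(x)$.*

*(b) Let a word $W$ from $M$ to $M$ fix $x$. Suppose that $DW(x)$ has spectral radius greater than one and has no eigenvalue $1$. Then, for some periodic signal, (1) has an exponentially unstable periodic solution and is not contracting.*

**Proof.** (a) By the orbit theorem [17, Ch. 5], the orbits of $\{\hat L_i\}$ are immersed submanifolds, and all brackets of these fields are tangent to them. The lifted flow of a field in $\mathfrak c$ therefore preserves each orbit. Two points over $M$ in the same orbit are joined by transport along a loop.

(b) Use the signals in (W), extended periodically. By the implicit function theorem, their period maps have fixed points near $x$, with derivatives close to $DW(x)$. The powers of these derivatives grow exponentially, which is incompatible with (2). $\square$

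Constant signals are periodic. Hence contraction for all periodic signals implies that $\Phi_0^t$ has a globally attracting equilibrium $q_0$ and that $M$ is connected.

**Theorem 3.7.** *Let (1) be contracting for every periodic signal. Suppose that the Lie algebra generated by $\hat F,\hat L_1,\dots,\hat L_p$ has full rank $p+n+n^2$ at a point of $\mathcal P$ over $(0,q_0)$. Then every neighborhood of $q_0$ in $M$ contains a nonempty connected open set $U$ such that $\mathfrak c|_U$ is rigid. If $E$ and $g$ are real analytic, then $\dim\mathfrak c\le n(n+1)/2$.*

**Proof.** By Krener's construction [17, Ch. 8], the rank condition gives a composition of flows of $\hat F$ and $\pm\hat L_i$, with arbitrarily small positive durations $a=a^0$, whose endpoint is a submersion as a function of $a$. Append the transport along the segment back to $\theta=0$. We obtain words $W_a$ from a neighborhood of $q_0$ into $M$ such that

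$$
a\mapsto\big(W_a(y),DW_a(y)\big) \tag{9}
$$

is a submersion at $a^0$, for every $y$ in a small closed coordinate ball $B$ about $q_0$.

For large $\tau$, the map $\Phi_0^\tau W_{a^0}$ sends $B$ into its interior, so it has a fixed point $q$ there. Replace $W_a$ by $\Phi_0^\tau W_a$, which preserves the submersion property of (9). The implicit function theorem gives a ball $U\subset B$ about $q$ and a nonempty open set $O\subset\mathbb R^{n\times n}$ with the following property. For all $x,y\in U$ and $Q\in O$, some $a$ satisfies $W_a(y)=x$ and $DW_a(y)=Q$.

Let $\sigma$ be any loop with $x\in U$ and $y=T_\sigma x\in U$, and put $J=DT_\sigma(x)$. For each $Q\in O$, a word $W_aT_\sigma$ fixes $x$ and has derivative $QJ$ there. The polynomial $Q\mapsto\det(QJ-I)$ is nonzero at $Q=0$, so it is nonzero on a dense subset of $O$. On that subset, Lemma 3.6(b) gives $|\operatorname{tr}QJ|\le n$. By continuity, this inequality holds on all of $O$.

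Since $O$ is open, it follows that $\|J\|\le c$, where $c$ depends only on $O$. By Lemma 3.6(a), Proposition 3.2 applies to $\mathfrak c|_U$. For analytic data, restriction from the connected manifold $M$ to $U$ is injective on $\mathfrak c$. $\square$

### D. A global normal form

Let $\mathfrak h$ be the algebra constructed in the proof of Theorem 3.5.

**Theorem 3.8.** *Let (1) be absolutely contracting. Suppose that its solutions are bounded whenever the signal stays in a compact subset of $\Theta$. Then the fields in $\mathfrak h$ have a common zero $q$. In a suitable basis, their linear parts at $q$ form a Lie algebra $\mathfrak l\subseteq\mathfrak{so}(n)$.*

*If $\mathfrak l$ generates a closed subgroup of $SO(n)$, then a smooth family of diffeomorphisms $\mathbb R^n\to\mathcal M_\theta$ turns (1) into*

$$
\dot\eta=\bar F(\theta,\eta)+\sum_{i=1}^p\dot\theta_iS_i(\theta)\eta,\qquad S_i(\theta)^\top=-S_i(\theta). \tag{10}
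$$

*The closedness condition always holds if $n\le3$ or if $\mathfrak h$ is semisimple.*

**Proof.** A finite-dimensional Lie algebra of complete fields integrates to a smooth action of its simply connected Lie group [18]. Let $\Gamma$ be this group for $\mathfrak h$. It acts by isometries of $d$.

*Step 1: the orbits are bounded.* Choose a convex open set $\Theta'\ni0$, with compact closure in $\Theta$, such that the fields $N_i(\theta,\cdot)$ with $\theta\in\Theta'$ generate $\mathfrak h$. Let $H$ be the group of transports along loops at $0$ in $\Theta'$. By (8) and Lemma 3.4, $\Gamma$ acts by elements of the closure of $H$.

If one orbit of $H$ were unbounded, then all would be. We could then build a signal in stages. At stage $k$, traverse a suitable loop so fast that the state reaches norm greater than $k$, and then keep $\theta=0$ for one time unit. This contradicts the hypothesis.

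Hence $\Gamma$ has bounded orbits and preserves a nonempty bounded open set $U$. By rigidity, $\sup_U\|X\|$ is a norm on $\mathfrak h$. Each element of $\Gamma$ enlarges it by a factor of at most $c$, so $\mathfrak h$ has an invariant inner product. Consequently $\Gamma=K\times\mathbb R^k$, where $K$ is compact and $\mathbb R^k$ corresponds to the center of $\mathfrak h$ [19, Ch. 3].

*Step 2: there is a fixed point.* Let $\mathcal C$ be the set of smooth forward complete fields whose flows contract $d$ at rate $\alpha$. It is $\Gamma$-invariant. By the product formula and the completeness argument of Lemma 3.4, it is convex and contains its smooth locally $C^1$ limits.

Each $Y\in\mathcal C$ has a unique zero $q(Y)$. Letting $t\downarrow0$ in $(1-e^{-\alpha t})d(x,q(Y))\le d(x,\psi_Y^tx)$ gives

$$
\alpha\,d(x,q(Y))\le c\|Y(x)\|. \tag{11}
$$

For a compactly supported probability measure $\mu$ on $\Gamma$, put

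$$
Y_\mu=\int h_*\tilde F(0,\cdot)\,d\mu(h)\in\mathcal C,\qquad q_\mu=q(Y_\mu).
$$

By Step 1, the fields $h_*\tilde F(0,\cdot)$ are bounded on bounded sets, uniformly in $h$. By (11), the points $q_\mu$ therefore lie in one bounded set. Moreover $hq_\mu=q_{h\mu}$, where $h\mu$ is the left translate of $\mu$. Applying (11) to $Y_{h\mu}$ at $q_\mu$ gives

$$
d(q_\mu,hq_\mu)\le\frac c\alpha\|(Y_{h\mu}-Y_\mu)(q_\mu)\|\le c'\|h\mu-\mu\|_{TV},
$$

with $c'$ independent of $h$ and $\mu$. Let $\mu_j$ be the product of Haar measure on $K$ and the uniform measure on $[-j,j]^k$. For each $h$, the right side tends to zero along $\mu_j$. Every limit point $q$ of $q_{\mu_j}$ is thus fixed by $\Gamma$. Rigidity identifies $\mathfrak h$ with an algebra $\mathfrak l\subseteq\mathfrak{so}(n)$.

*Step 3: the action is compact.* If $\mathfrak l$ generates a closed group, then its center generates a torus. The center of $\mathfrak h$ thus has a basis of fields $X$ with $e^{DX(q)}=I$. Their flows are periodic by Lemma 3.1. The action therefore factors through a compact group, which we again call $\Gamma$.

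*Step 4: the action is globally linear.* Let $Y=Y_\mu$, where $\mu$ is Haar measure. This field is invariant, its zero $q'$ is fixed by $\Gamma$, and $DY(q')$ is Hurwitz. By Bochner's theorem [19, Ch. 2], $\Gamma$ acts linearly in suitable coordinates $v$ centered at $q'$. After averaging a quadratic Lyapunov function, we may assume that this action is orthogonal and that $v^\top Y(v)<0$ for $0<|v|\le3\delta$.

Let $0\le\chi\le1$ be a smooth radial cutoff that equals one for $|v|\le\delta$ and vanishes outside $|v|<2\delta$. Define

$$
Z(x)=-\chi v+\frac{(1-\chi)Y(x)}{1+\int_\Gamma\|Y(hx)\|^2\,d\mu(h)} .
$$

This field is invariant. It is bounded, because $\|Y(hx)\|\ge\|Y(x)\|/c$, and hence it is complete. Its trajectories follow those of $Y$ until they enter the coordinate ball, where $|v|$ decreases strictly. They all converge to $q'$.

For large $t$, the vector $\Psi(x)=e^tv(\psi_Z^tx)$ does not depend on $t$. It defines an equivariant local diffeomorphism $\Psi:M\to\mathbb R^n$. Comparing two points at a common large time shows that $\Psi$ is injective. It is surjective because $Z$ is backward complete. In the coordinate $\eta=\Psi(\xi)$, every $X_j$ is linear and skew-symmetric, so (7) becomes (10).

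Finally, semisimple subalgebras of $\mathfrak{so}(n)$ generate compact groups. For $n\le3$, every other subalgebra generates a circle or the trivial group. $\square$

For $n=1$, the velocity disappears from (10) altogether. We do not claim that $\Psi$ is globally bi-Lipschitz.

## IV. Examples and applications

Several of the examples have $\Theta=(-1,1)^2$ and the form

$$
\dot\xi-Z(\theta_1,\xi)\dot y=f(\theta,\xi),\qquad 0=y-\theta_2, \tag{12}
$$

with $\xi\in\mathbb R^n$. Here $L_1=\partial_{\theta_1}$ and $\operatorname{ad}_{L_1}^kL_2=\partial^kZ/\partial\theta_1^k$ for $k\ge1$.

### A. Generic loss of contraction

**Corollary 4.1.** *Let $p\ge2$ and $g(0,x_0)=0$. Suppose that the Taylor coefficients of $(E,g)$ at $(0,x_0)$, up to order $n^2+n+2$, lie outside a certain proper algebraic set. Then every neighborhood of $0\in\Theta$ contains the range of a periodic signal $\sigma$ with the following property. For every smooth $f$ and all sufficiently large $\omega$, system (1) with the signal $\sigma(\omega t)$ has a repelling periodic solution.*

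**Proof.** Split $x=(\xi,y)\in\mathbb R^n\times\mathbb R^m$. Exclude the coefficients for which $\Lambda$ or $\partial g/\partial y$ is singular, and use $\xi$ as a coordinate on $M$ near $x_0$. The values and first derivatives at $x_0$ of the fields $\operatorname{ad}_{L_1}^kL_2$, $1\le k\le n+n^2$, form a square matrix. Its determinant is a rational function of the Taylor coefficients.

This function is not identically zero. Indeed, take (12) with $Z=\sum_{k\ge1}\theta_1^kY_k$, where the $Y_k$ are a basis of the affine fields, and add trivial constraints and unused parameters as needed.

Where the determinant is nonzero, some $Y\in\mathfrak c$ has $Y(x_0)=0$ and $DY(x_0)=I$. Apply Lemma 3.6(a) with $\Theta$ replaced by a small ball. It gives a loop $\sigma$, independent of $f$, with $T_\sigma x_0=x_0$ and $DT_\sigma(x_0)=eI$. This repelling fixed point persists for large $\omega$, as in Lemma 3.6(b). $\square$

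An auxiliary ODE that contains the variational solutions, as in [1], inherits this instability for every stabilization gain.

**Example 4.2 (a bead on a shaken wire).** Let the wire be a regular planar curve $\{b=0\}$, translated by $\theta\in\Theta\subseteq\mathbb R^2$. An overdamped bead with normal constraint force satisfies

$$
\dot x=a(\theta,x)+z\nabla b(x-\theta),\qquad 0=b(x-\theta).
$$

We show that, whatever the force $a$, absolute contraction requires a straight wire.

Let $s$ be arclength, $\phi(s)$ the tangent angle and $\kappa=\phi'$. Then $L_1=\partial_{\theta_1}-\cos\phi\,\partial_s$ and $L_2=\partial_{\theta_2}-\sin\phi\,\partial_s$. Hence $\mathfrak c$ contains

$$
\kappa\,\partial_s,\qquad(\kappa'\cos\phi+\kappa^2\sin\phi)\,\partial_s,\qquad(\kappa'\sin\phi-\kappa^2\cos\phi)\,\partial_s .
$$

Suppose that the system is absolutely contracting and $\kappa\not\equiv0$. By Theorem 3.5 with $n=1$, the function $\kappa$ has no zero, and the last two fields equal $k_1\kappa\partial_s$ and $k_2\kappa\partial_s$ for constants $k_1,k_2$. Eliminating $\kappa'$ gives $\phi'=k_1\sin\phi-k_2\cos\phi$, so $\phi$ is bounded on $\mathbb R$.

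On the other hand, the flow of $\kappa\partial_s$ is transitive and $c$-Lipschitz, and it preserves this field. Thus $|\kappa(s)|\ge|\kappa(0)|/c$ for all $s$, so $\phi$ is unbounded. This is a contradiction.

### B. ODE systems with inputs

**Corollary 4.3.** *Let the smooth system $\dot\xi=f(\xi)+\sum_{j=1}^pu_jb_j(\xi)$ on $\mathbb R^n$ be forward complete and contracting for every smooth input. Then the $b_j$ generate a rigid Lie algebra. If this algebra spans $\mathbb R^n$ at one point, then the $b_j$ are Killing fields of a smooth Riemannian metric that is uniformly equivalent to the Euclidean metric.*

**Proof.** Write the system as $\dot\xi-\sum_jb_j\dot y_j=f$, $0=y-\theta$, with $\Theta=\mathbb R^p$. By translation invariance, the metric $d_\theta$ of Lemma 3.3 does not depend on $\theta$. The flows of the $b_j$ are transports, so Lemma 3.4 gives the first claim.

Under the spanning condition, the group generated by these flows has an open orbit. An open orbit of a group of isometries is also closed, so the action is transitive. The derivatives of the stabilizer of a point form a bounded group and therefore preserve an inner product. Moving this inner product by the group gives a smooth invariant metric. It is uniformly equivalent to the Euclidean metric, because all group elements have derivatives bounded by $c$. $\square$

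This shows how much of the Killing assumption in [9] is forced by contraction for all inputs. We do not claim that $f$ contracts this Riemannian metric.

### C. Exactness of the matrix measure test

Let $n\ge2$, and let (1) be linear, with $E=E(\theta)$, $f=A(\theta)x$ and $g=C(\theta)x$. Assume that the transports are uniformly bounded, which is necessary by Lemma 3.3. The closure $\mathcal G$ of the group of transports along loops at $0$ is then compact. Identify $M$ with $\mathbb R^n$ so that $\mathcal G\subseteq O(n)$.

Let $R_\theta$ be the transport along the segment from $0$ to $\theta$, and write $\tilde F=\tilde A(\theta)\xi$. By (8), the fields $N_i$ lie in the Lie algebra of $\mathcal G$. Recall the matrix measure $\mu_2(A)=\lambda_{\max}((A+A^\top)/2)$.

**Proposition 4.4.** *If $\mathcal G$ is transitive on the unit sphere, then (2) holds with rate $\alpha$ and a signal-independent $c$ if and only if $\mu_2(\tilde A(\theta))\le-\alpha$ for all $\theta$.*

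*If $\mathcal G$ is not transitive, then some smooth $A(\cdot)$ gives an absolutely contracting system for which no family of positive definite quadratic forms on the spaces $\mathcal M_\theta$ is nonincreasing along all solutions.*

**Proof.** All words are linear, so the metric $d$ of Lemma 3.3 comes from a $\mathcal G$-invariant norm. In the transitive case, this is a multiple of the Euclidean norm. The first claim follows from (5) and Theorem 3.5.

In the other case, fix a unit vector $e$. Its orbit has no interior in the sphere. For small $\epsilon>0$, the invariant norm

$$
\|v\|_*=\max\Big\{(1-\epsilon)|v|,\ \max_{h\in\mathcal G}|v^\top he|\Big\}
$$

equals $(1-\epsilon)|v|$ on an open set but not everywhere. It is therefore not quadratic.

For $\|v\|_*=1$ and a subgradient $\ell$ of the norm at $v$, the matrix $B=v\ell^\top-I$ generates a flow that is nonexpansive in this norm. Suppose that $P\succeq0$ has trace one and satisfies $PB+B^\top P\preceq0$ for all such $B$. Since $Bv=0$, we get $Pv=(v^\top Pv)\ell$. The locally Lipschitz function $v^\top Pv/\|v\|_*^2$ then has zero gradient almost everywhere and is constant, a contradiction.

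By compactness, there are $B_1,\dots,B_k$ and $\delta>0$ such that no $P\succ0$ satisfies $PB_j+B_j^\top P\preceq2\delta P$ for all $j$. Choose a smooth $\tilde A$ with values in the convex hull of the matrices $B_j-\delta I$ that attains each of them. It is realized by $A=ER_\theta\tilde AR_\theta^+$, where $R_\theta^+$ is the pseudoinverse. Theorem 3.5, with a multiple of $\|\cdot\|_*$, gives absolute contraction.

By (W) and reversal of paths, a nonincreasing family of quadratic forms is preserved by transport. It is thus constant in the coordinate $\xi$, which the choice of the $B_j$ excludes. $\square$

### D. Sharpness of the results

**Example 4.5 (the dimension bound).** In (12), take $f=-\xi$ and $Z=\sum_{k\ge1}\theta_1^kX_k$, where the $X_k$ are a basis of the infinitesimal Euclidean motions. Distances between solutions decay exactly like $e^{-t}$, and $\dim\mathfrak c=n(n+1)/2$. Adding a small multiple of $\sum_{k\ge1}\theta_1^kY_k$ to $f$, with a basis $Y_k$ of the affine fields, preserves absolute contraction. It also makes the rank condition of Theorem 3.7 hold.

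**Example 4.6 (the rank condition).** Take $n=2$, $f=-\xi$ and $Z=(0,\sin(\theta_1\xi_1))^\top$. If $|\dot\theta_2|\le v$, then differences of solutions are multiplied by at most $(1+vt)e^{-t}$ in time $t$. The system is thus contracting for every periodic signal. However, $\mathfrak c$ contains $\xi_1^k\partial_{\xi_2}$ for every odd $k$. The rank condition in Theorem 3.7 cannot be omitted.

**Example 4.7 (the closedness condition).** We use a conjugation of Anosov–Katok type. On $\mathbb R^4=\mathbb R^2\times\mathbb R^2$, take polar coordinates $\rho=(\rho_1,\rho_2)$ and $\phi=(\phi_1,\phi_2)$. Let $\omega=(1,\omega_2)$, where $\omega_2$ is a Liouville number. Choose:

- smooth bumps $\beta_k(\rho)$ of height one with disjoint supports in $[1,2]^2$;
- vectors $\nu_k\in\mathbb Z^2$ with $0<|\nu_k\cdot\omega|\le|\nu_k|^{-k}$;
- unit vectors $e_k\perp\nu_k$.

Put

$$
u(\rho,\phi)=\sum_k|\nu_k|^{-5/2}\beta_k(\rho)\sin(\nu_k\cdot\phi)\,e_k,\qquad \Psi(\rho,\phi)=(\rho,\phi+u).
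$$

If the $|\nu_k|$ are large enough, then $u$ is arbitrarily small in $C^2$ and $(\omega\cdot\nabla_\phi)u$ is $C^\infty$. The inverse of $\Psi$ is $(\rho,\phi)\mapsto(\rho,\phi-u)$. Pulling back the rotation $\phi\mapsto\phi+t\omega$ by $\Psi$ gives the flow

$$
\phi\mapsto\phi+t\omega+u(\rho,\phi)-u(\rho,\phi+t\omega), \tag{13}
$$

whose generator $X$ is smooth on $\mathbb R^4$.

Take $f=-\xi$ and $Z=\theta_1X$ in (12). In the bi-Lipschitz coordinate $\Psi(\xi)$, the field $X$ is linear and skew-symmetric, and the Jacobian of the drift is within $1/2$ of $-I$. The system is therefore absolutely contracting. Its solutions are bounded, because $\xi=0$ is one of them.

At $t=\pi/(\nu_k\cdot\omega)$, however, the third derivatives of (13) are at least of order $|\nu_k|^{1/2}$ on a fixed compact set. In coordinates of the form (10), the field $X\in\mathfrak c$ would generate a group of rotations, and these derivatives would be bounded. Hence there is no smooth normal form (10).

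## V. Conclusion

For smooth, forward complete, quasilinear strangeness-free DAE systems, contraction under all motions of the constraints has been characterized by an auxiliary ODE. The motion must act through a rigid Lie algebra of dimension at most $n(n+1)/2$. Under a rank condition, periodic signals already impose this restriction on the curvature algebra locally. With bounded responses and a closedness condition, the action is globally linear and skew-symmetric. Index-3 systems, in which the parameter velocity can enter quadratically, are not covered. A global normal form for systems with unbounded responses also remains open.
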